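# Limits of Distributed Prediction with Subquadratic Communication in Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed dimension reduction aims to learn a predictive subspace from short messages. We ask how accurate any such method can be when every node has far fewer observations than covariates. We study multi-index models with standard Gaussian covariates in dimension $p$, a Gaussian index matrix of fixed rank, and finitely many smooth noisy links, such as bounded smooth regression functions with Gaussian errors. There are $N\sim\alpha p$ observations in total and $o(p)$ at each node.

We prove that no protocol using $o(p^2)$ bits can improve on the state-evolution limit of Bayes approximate message passing (AMP) with infinitesimal extra side information. This holds for subspace estimation and for prediction, with unlimited computation and any number of rounds. For known links and $o(p)$ nodes, we obtain the exact limiting risk for every fixed number of rounds. We also obtain it for unlimited rounds, except at discontinuities of the state-evolution limit. For an explicit link whose index is identifiable only up to sign, and for large $\alpha$, nontrivial estimation costs $\Theta(p^2)$ bits, the order of the whole data set.

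**Keywords:** Approximate Message Passing, Communication Complexity, Distributed Algorithm, Heterogeneity, Unidentifiable Parameter

## 1 Introduction

Predicting a response $Y$ from $x\in\mathbb R^p$ is feasible in high dimension when $Y$ depends on $x$ through a few indices $\beta^\top x$. The data often identify only the column space of $\beta$. Three models illustrate the range of this structure.

1. In one-bit sensing, $Y$ is the sign of $\beta^\top x+\epsilon$, flipped with some fixed probability. A first moment of the data already points towards $\beta$.
2. In a single-index model $Y=g(\beta^\top x)+\epsilon$ with even $g$, the sign of $\beta$ is unidentifiable. First moments carry no information about its direction.
3. In a heterogeneous multi-index model, nodes have different links and different, partly aligned, index spaces. What is learned from one node changes what can be learned from another.

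Li et al. (2026) identify nonconvexity, heterogeneity and communication as the three obstacles to distributed prediction in such models. They propose a trace-similarity penalty, an invex reformulation and an algorithm with messages of length $O(p)$. Their analysis takes the local sample size to be at least proportional to $p$, and the algorithm starts from local estimators. This leaves a basic question open. When no node can learn the subspace alone, can some reformulation let the network reach the accuracy of pooled data with short messages?

For nonconvex problems of this kind, the usual benchmark is Bayes AMP (Rangan, 2011). Its error follows a finite-dimensional recursion, called state evolution, which can stop far from the Bayes error. This gap is conjectured to be a computational barrier (Barbier et al., 2019; Troiani et al., 2025). The rigorous evidence concerns restricted algorithms. Celentano et al. (2020) prove that AMP is optimal among first-order methods with a fixed number of iterations. Related bounds cover low-degree polynomials and statistical queries (Montanari and Wein, 2022; Damian et al., 2024) and matrix-vector queries (Simchowitz et al., 2018).

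Communication lower bounds put no restriction on computation (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020). The usual Fisher information argument credits each bit with the information that it could carry if the sender knew where to look. With $n$ observations per node, it gives a bound of order $p^2/n$ bits and does not distinguish easy links from hard ones. Steinhardt et al. (2016) suggested that computationally hard problems should also be hard under communication limits, and Raz (2016) proved a quadratic memory bound for parity learning. The closest work to ours is Dudeja and Hsu (2024). They obtain polynomial resource bounds for tensor PCA, and for non-Gaussian component analysis and binary generalized linear models whose signal vanishes with the dimension.

To our knowledge, no earlier result shows that the AMP barrier holds for arbitrary protocols at a fixed link.

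### 1.1 Our Contributions

Throughout, the covariates and the index matrix are Gaussian, the links satisfy the smoothness and noise condition (C2) below, $N/p\to\alpha$, and each node has $o(p)$ observations. Our contributions are as follows.

1. Every protocol with $o(p^2)$ bits obeys the state-evolution bound, however many rounds it uses (Theorem 3.2). The result covers any fixed structural dimension, heterogeneous links and subspaces, and predictors of arbitrary form.
2. With known links and $o(p)$ nodes, a distributed form of AMP attains the bound for every fixed number of rounds. It also attains it for unlimited rounds, away from discontinuities of the state-evolution limit (Corollary 3.1).
3. For some fixed smooth links and large $\alpha$, nontrivial estimation needs $\Theta(p^2)$ bits (Corollary 3.2). The lower bound also holds for multi-pass algorithms whose memory times number of passes is $o(p^2)$ (Corollary 3.3).

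The main new step is an inequality that bounds the Fisher information of a transcript in terms of its Shannon information, through the state-evolution map. Stam's inequality gives a bound in the opposite direction. Together they exclude a range of information levels, and a transcript that grows one bit at a time cannot jump over that range.

Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 gives an example, and Section 5 concludes. Proofs are in the appendix.

## 2 Methodology

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the Loewner order. The projection onto the column space of $M$ is $\mathbf P(M)$. The standard Gaussian law in any dimension is $\gamma$, and $G,G',G_0,\dots$ are independent standard Gaussian arrays. Constants $c,C$ do not depend on $p$.

### 2.1 A Heterogeneous Multi-Index Formulation

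Let $\beta\in\mathbb R^{p\times d}$ and $\theta=\sqrt p\,\beta$. Node $j\in\{1,\dots,m\}$ holds $n_j$ observations $(x,y)$, and $N=\sum_jn_j$. Given $\beta$, all observations are independent. Each node has a type $a$, and its responses have conditional density $k_a(y\mid\beta^\top x)$.

A link may depend on $z\in\mathbb R^d$ only through $\Gamma^\top z$, where $\Gamma\in\mathbb R^{d\times d_0}$ has orthonormal columns. The index space of that node is then spanned by $\beta\Gamma$. Different choices of $\Gamma$ give heterogeneous subspaces with prescribed limiting principal angles.

We also allow a public pilot estimate $W=\sqrt\lambda\,\theta+G_0$, where $\lambda\ge0$. The case $\lambda=0$ means that there is no pilot.

Fix such a $\Gamma$ and a bounded Lipschitz function $g$, for instance the regression function of a node. For a projection $\widehat{\mathbf P}$ of rank $d_0$, a predictor $\hat g$ and a fresh covariate $x$, the risks are
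$$
\mathrm{Est}=E\|\widehat{\mathbf P}-\mathbf P(\beta\Gamma)\|_F^2,\qquad \mathrm{Pred}=E\{\hat g(x)-g(\beta^\top x)\}^2 .
$$

### 2.2 Communication Protocols

A *$B$-bit protocol* writes $B$ bits on a public board. At each step, the pilot and the earlier bits determine which node speaks. Its bit is any function of these and its own data. Randomization is allowed, and data may be reused without limit. The *transcript* $\tau$ consists of the pilot and the bits. Estimators are functions of $\tau$ and the data of one fixed node.

The protocol has *$R$ rounds* if the speaking order is fixed and splits into $R$ consecutive blocks, with no bit depending on other nodes' bits from the same block. Every node sees the board, so broadcasts from a server are free.

### 2.3 State Evolution

Let $\pi_a$ be the limiting fraction of observations of type $a$. For $0\preceq Q\preceq I_d$, draw
$$
a\sim\pi,\qquad T\sim N(0,Q),\qquad Z=T+(I-Q)^{1/2}G,\qquad Y\sim k_a(\cdot\mid Z).
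$$
Here $T$ represents the part of the index that is already known. Define
$$
h_Q(T,Y,a)=E\{\nabla_z\log k_a(Y\mid Z)\mid T,Y,a\},\qquad F(Q)=E\,h_Qh_Q^\top .
$$
If $\bar k_a(y\mid t)=Ek_a\{y\mid t+(I-Q)^{1/2}G\}$, then $h_Q=\nabla_t\log\bar k_a$. The map $F$ is nondecreasing by conditional Jensen. Under (C2) it is bounded, and it is continuous by dominated convergence after truncating $y$.

Put $\mathcal Q(\Lambda)=I-(I+\Lambda)^{-1}$. The state evolution is
$$
\Lambda_0=\lambda I,\qquad Q_r=\mathcal Q(\Lambda_r),\qquad \Lambda_{r+1}=\lambda I+\alpha F(Q_r). \tag{2.1}
$$
The sequence $Q_r$ increases to a fixed point $Q_\infty(\lambda)$, which is nondecreasing in $\lambda$. Set
$$
Q_*=\lim_{\lambda'\downarrow\lambda}Q_\infty(\lambda').
$$
For $d=1$, this is $\inf\{q\in[0,1):q/(1-q)>\lambda+\alpha F(q)\}$. The risks associated with $Q$ are the continuous functions
$$
\mathcal E(Q)=2\operatorname{tr}\{\Gamma^\top(I-Q)\Gamma\},\qquad \mathcal R(Q)=E\operatorname{Var}\{g(Z)\mid T\}.
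$$

### 2.4 Communication-Efficient Distributed Algorithm

The matching algorithm is generalized AMP with rounded messages. Let $h_r$ be a smooth, compactly supported approximation of $h_{Q_r}$. Let $J_r=\alpha E\,\partial_th_r$, computed under the state evolution of Appendix A.5.

Start from $\hat\theta^0=\sqrt\lambda\,W(I-Q_0)$ and $H_j^{-1}=0$. For $r=0,\dots,R-1$, node $j$, with design $X_j$, responses $y_j$ and type $a_j$, computes row by row
$$
H_j^r=h_r\big\{p^{-1/2}X_j\hat\theta^r-H_j^{r-1}(I-Q_r),\;y_j,\;a_j\big\}.
$$
It sends $p^{-1/2}X_j^\top H_j^r$, with entries rounded independently and without bias to multiples of $\eta(n_j/p)^{1/2}$. Writing $M_j^r$ for this message, the server sets
$$
\Xi^{r+1}=\sum_jM_j^r-\hat\theta^rJ_r^\top,\qquad \hat\theta^{r+1}=(\Xi^{r+1}+\sqrt\lambda\,W)(I-Q_{r+1}).
$$
The outputs are a rank-$d_0$ projection whose range contains the columns of $\hat\theta^R\Gamma$, and the predictor
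$$
\hat g(x)=E_G\,g\{p^{-1/2}(\hat\theta^R)^\top x+(I-Q_R)^{1/2}G\}.
$$

## 3 Theoretical Guarantees

All limits are taken as $p\to\infty$ under the following conditions.

- **(C1) The Covariates and the Index.** The covariates are $N(0,I_p)$. The entries of $\theta$ are independent $N(0,1)$. Both $d$ and $\lambda$ are fixed.
- **(C2) The Links.** There are finitely many fixed types. Each $k_a(y\mid z)$ is a positive density with respect to a $\sigma$-finite measure $dy$ on a closed subset of $\mathbb R$. It is twice differentiable in $z$, and $k_a$ and $\nabla_zk_a$ are jointly continuous. For some continuous $\omega\ge1$, the quantities
$$
|\log k_a(y\mid z)-\log k_a(y\mid z')|,\qquad |\nabla_z\log k_a(y\mid z)|,\qquad \|\nabla_z^2\log k_a(y\mid z)\|_2
$$
are at most $\omega(y)$. Moreover, $\sup_z\int\omega(y)^rk_a(y\mid z)\,dy<\infty$ for every $r$.
- **(C3) The Sample Size.** We have $N/p\to\alpha\in(0,\infty)$ and $\max_jn_j=o(p)$. The fraction of observations of type $a$ tends to $\pi_a$.

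Under (C1), the span of $\beta$ is uniformly distributed and $\beta^\top\beta\to I$. Lower bounds on the average risk therefore imply minimax lower bounds.

Condition (C2) holds for $Y=g(Z)+\sigma G$ when $\sigma>0$ and $g$ is bounded with two bounded derivatives. It also holds for binary responses whose success probability has two bounded derivatives and stays away from 0 and 1. It excludes noiseless responses and unbounded regression functions.

### 3.1 Error of the Algorithm in Estimation and Prediction

The upper bound is a consequence of known state-evolution theorems.

**Theorem 3.1 (Upper Bound).** *Assume (C1)–(C3), with known links. For every fixed $R$ and $\delta>0$, the algorithm of Section 2.4 can be tuned to use $R$ rounds and $O(p)$ bits per node, with*
$$
\limsup\mathrm{Est}\le\mathcal E(Q_R)+\delta,\qquad \limsup\mathrm{Pred}\le\mathcal R(Q_R)+\delta .
$$

### 3.2 Lower Bound for Arbitrary Protocols

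The next theorem is our main result.

**Theorem 3.2 (Lower Bound).** *Assume (C1)–(C3), and consider any sequence of protocols with $B=o(p^2)$ bits. Put $Q=Q_*$. If the protocols have a fixed number $R$ of rounds, put $Q=Q_R$ instead. Then, for all $\delta,C>0$, every estimated projection $\widehat{\mathbf P}$ of rank at most $d$ satisfies*
$$
\Pr\big(\beta^\top\widehat{\mathbf P}\beta\preceq Q+\delta I\big)\ge1-O(p^{-C}). \tag{3.1}
$$
*Moreover, every subspace estimator and every predictor satisfy*
$$
\liminf\mathrm{Est}\ge\mathcal E(Q),\qquad \liminf\mathrm{Pred}\ge\mathcal R(Q). \tag{3.2}
$$

Three features of the theorem deserve comment.

First, the protocol may know all the links and may solve any local optimization problem exactly. No choice of penalty, relaxation or local update rule can evade the bound.

Second, the bound does not depend on $B$. In the limit, $p^{1.99}$ bits are subject to the same barrier as a few vectors per node.

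Third, heterogeneity enters only through the average over types that defines $F$. The way in which observations are divided among nodes plays no role, provided that each node holds $o(p)$ of them.

### 3.3 Exact Risk and Communication Cost

**Corollary 3.1 (Exact Risk).** *Assume (C1)–(C3), known links, and a budget with $B/(mp)\to\infty$ and $B=o(p^2)$. The optimal $R$-round risks converge to $\mathcal E(Q_R)$ and $\mathcal R(Q_R)$. If $Q_*=Q_\infty$, the optimal risks with unlimited rounds converge to $\mathcal E(Q_*)$ and $\mathcal R(Q_*)$.*

*For each $\alpha$, the equality $Q_*=Q_\infty$ holds for all but countably many $\lambda$. At $\lambda=0$ it holds whenever $Q_*=0$, and it holds for all but countably many $\alpha$ if $F(0)\succ0$.*

One natural case is exceptional. For a sign-symmetric link without a pilot, $Q_\infty=0$, while $Q_*$ may be positive. Theorem 3.2 still applies, but we do not prove that its unlimited-round bound is attained there. The natural candidate is AMP with spectral initialization (Mondelli and Venkataramanan, 2021).

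**Corollary 3.2 (Quadratic Communication).** *Assume (C1) and (C2) with $d=1$, $\lambda=0$, a single link, bounded $\omega$ and $N=\lfloor\alpha p\rfloor$. Suppose that $E(Z\mid Y)=0$, and put $\kappa=E[\{E(Z^2-1\mid Y)\}^2]$. Fix $\delta>0$.*

1. *If $\alpha\kappa<1$, there is $c>0$ such that, for large $p$, the conditions $\max_jn_j\le cp$ and $B\le cp^2$ force $E\operatorname{tr}\{\widehat{\mathbf P}\mathbf P(\beta)\}\le\delta$.*
2. *If $Y\in\{0,1\}$ has a nonconstant success probability and $\alpha$ is large enough, one round with $O(p^2)$ bits achieves $E\operatorname{tr}\{\widehat{\mathbf P}\mathbf P(\beta)\}\ge1-\delta$ for large $p$.*

The value $1/\kappa$ is the threshold for spectral methods found by Mondelli and Montanari (2019). Part 1 shows that no subquadratic protocol succeeds below it.

**Corollary 3.3 (Bounded Memory).** *Assume (C1), (C2), $N/p\to\alpha$ and convergent type fractions. Suppose that an algorithm makes $K$ passes over the observations in a fixed order and keeps $S\ge1$ bits between observations. If $KS=o(p^2)$, then (3.1) and (3.2) hold with $Q=Q_*$.*

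This covers, for example, gradient methods that store $O(p\log p)$ bits and run for $o(p/\log p)$ epochs.

## 4 An Example

Let $d=1$, and let $Y$ be binary with
$$
\Pr(Y=1\mid Z=z)=\tfrac12+\tfrac18\big(\cos2z-4e^{-3/2}\cos z\big).
$$
This function is even and takes values in $[1/4,3/4]$. Its second derivative has Gaussian mean zero, and its fourth derivative does not. Thus $\kappa=0$, and the expansion in Appendix A.6 gives $cq^3\le F(q)\le Cq^3$.

Without a pilot, $Q_*=0$ for every $\alpha$. A protocol with $o(p^2)$ bits then predicts no better than a constant, although the pooled data determine the subspace accurately when $\alpha$ is large. By Corollary 3.2, the communication cost is $\Theta(p^2)$.

The results also show how good an initial estimator must be. Let $\alpha$ be large. If $0<\lambda\le c_1\alpha^{-1/2}$, then $q=2\lambda$ satisfies $q>\lambda+\alpha F(q)$, so $Q_*\le2\lambda$. If $\lambda\ge C_1\alpha^{-1/2}$, there is no fixed point in $[0,1/2]$, and $1-Q_\infty=O(1/\alpha)$. Up to constants, a pilot of strength $\alpha^{-1/2}$ is thus necessary and sufficient for accurate estimation with short messages.

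## 5 Conclusion

Under (C1)–(C3), the barrier that stops message passing also stops every protocol with subquadratic communication. Crossing it requires either a number of bits comparable to the number of entries in the data, or a node with a number of observations comparable to $p$.

Several questions remain. They include the risk when $B$ is a fixed multiple of $p^2$, sample sizes far larger than $p$, non-Gaussian covariates or priors, and attaining the bound when the links are unknown.

## Appendix A: Proofs

Several standard ideas enter the lower bound. Stam's inequality (Stam, 1959) was used to bound mutual information by Fisher information in Efroimovich (1979). The pinning step follows Montanari (2008) and Raghavendra and Tan (2012). The erasure step is a form of the area theorem (Ashikhmin et al., 2004). Lemma A.2 is a variant of the Gaussian approximation of typical projections (Sudakov, 1978; Diaconis and Freedman, 1984). Examining the first time that a posterior becomes too concentrated is in the spirit of Raz (2016).

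### A.1 Preliminaries

A randomized protocol is a mixture of deterministic ones, so we treat an arbitrary sequence of deterministic protocols.

**Groups.** Choose $n_0=o(p)$ with $n_0\ge\max(p/\log p,\max_jn_j)$ and $B=o(n_0p)$. Merge the nodes into $O(\log p)$ groups, each with between $n_0$ and $3n_0$ observations. The protocol remains a protocol among the groups, with the same rounds.

When one group is under discussion, $n$ denotes its size and $D=(X,y)$ its data. Thus $n=o(p)$ and $B=o(np)$. Put $z_i=\beta^\top x_i$ and
$$
\ell_i(z)=k_a(y_i\mid z)/k_a(y_i\mid0),
$$
where $a$ is the type of observation $i$. All estimates below are uniform over groups.

**Typical events.** An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-C})$ for every $C$. Gaussian concentration and Rosenthal's inequality give, w.o.p.,
$$
\|\beta^\top\beta-I\|_2\le p^{-1/3},\qquad \|X\|_2^2\le\{1+o(1)\}p,\qquad \sum_{i\le n}\omega(y_i)^3\le Cn. \tag{A.1}
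$$

**Rectangles.** Let $\mathbb P$ be the joint law and $\mathbb P_\theta$ the law given $\theta$. The data sets that produce a transcript $\tau$ form a product $\prod_jA_j(\tau)$ over groups. The likelihood is therefore
$$
\mathbb P_\theta(\tau)\propto e^{-\|W-\sqrt\lambda\theta\|_F^2/2}\prod_j\mathbb P_\theta(A_j). \tag{A.2}
$$
Given $(\theta,\tau)$, the groups are independent, with laws $\mathbb P_\theta(\cdot\mid A_j)$. Replacing one factor $\mathbb P_\theta(A)$ by $\mathbb P_0(A)$ gives the law of the transcript when that group's data are drawn with $\theta=0$. Hence
$$
E\{\mathbb P_0(A)/\mathbb P_\theta(A)\}\le1. \tag{A.3}
$$

**Tilts.** A *tilt* is a law $\tilde{\mathbb P}$ whose density with respect to $\mathbb P$ is a function of $(\theta,\tau)$ bounded by $p^{O(1)}$. We use three elementary facts.

- Events that hold w.o.p. still do so under a tilt. Their complements contribute negligibly to the mean of any variable with polynomially bounded second moment.
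- If $\|\xi\|_{L^r(\mathbb P)}\le C_rb_p$ for all $r$, then $\tilde E|\xi|\le p^{o(1)}b_p$, by Hölder's inequality.
- For $\xi>0$, we have $\tilde E\log\xi\le\log E\xi+O(\log p)$, by Jensen's inequality.

**Information levels.** For a unit vector $u\in\mathbb R^d$, put $\theta_{-u}=\theta(I-uu^\top)$ and
$$
\imath_u(\tau)=\log\frac{\mathbb P_\theta(\tau)}{\mathbb P(\tau\mid\theta_{-u})},\qquad b_u(\Lambda)=\frac p2\log(1+u^\top\Lambda u).
$$
Thus $e^{\imath_u}$ is the density of $\theta u$ given $(\theta_{-u},\tau)$, with respect to $\gamma$. We write $\nabla_u$ for the gradient in $\theta u$ with $\theta_{-u}$ held fixed.

**Marks.** We add some information to the data of a group, for the analysis only. Fix a unit vector $v\in\mathbb R^d$, a level $L\ge1$ and $\epsilon\in(0,1/2)$. Put $w_i=v^\top\nabla\log\ell_i(z_i)$.

- Observation $i$ is *regular* if $\omega(y_i)\le L$. Then $e^{-L}\le\ell_i\le e^L$ and $|w_i|\le L$.
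- A regular observation is *blank* if $\upsilon_i\le\epsilon e^{-L}/\ell_i(z_i)$, where the $\upsilon_i$ are independent and uniform on $[0,1]$. The likelihood factor of a blank observation is $\epsilon e^{-L}k_a(y_i\mid0)$, which does not involve $x_i$.
- Put $w_i^\circ=w_i$ if $i$ is regular and not blank, and $w_i^\circ=0$ otherwise. A *pin* is a uniformly chosen index $i$ together with a random sign of mean $w_i^\circ/(2L)$.

Let $D^+$ consist of $D$, the set of blank indices and a fixed number, at most $\epsilon n$, of independent pins. Comparing likelihood factors gives
$$
\frac{d\mathbb P_\theta}{d\mathbb P_0}(D^+)\le\exp\sum_{i\le n}\{\omega(y_i)+2\}. \tag{A.4}
$$

### A.2 Two Lemmas

The first lemma says that limited information keeps $\beta$ away from every low-dimensional subspace that a group can compute.

**Lemma A.1.** *Given $\Lambda\succeq0$ and $\delta>0$, put $V_0=\{(1+\delta)I+\Lambda\}^{-1}$. There is a finite set $\mathcal U$ of unit vectors with the following property. Let $\Pi$ be a projection of rank at most $r_p=o(p)$ that is a function of $(\tau,D^+)$. Then w.o.p., uniformly in the choice of this function,*
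$$
\imath_u(\tau)\le b_u(\Lambda)+p^{2/3}\ \text{ for all }u\in\mathcal U
\quad\Longrightarrow\quad \beta^\top(I-\Pi)\beta\succeq V_0 .
$$

*Proof.* Fix $u$. Consider a reference law under which $(\theta_{-u},\tau)$ has its true law, $\theta u\sim\gamma$ is independent of everything else, and $D^+\sim\mathbb P_0(\cdot\mid A)$. The true law has density
$$
e^{\imath_u(\tau)}\cdot\frac{d\mathbb P_\theta}{d\mathbb P_0}(D^+)\cdot\frac{\mathbb P_0(A)}{\mathbb P_\theta(A)} .
$$
By (A.1), (A.4), (A.3) and Markov's inequality, the last two factors are w.o.p. at most $e^{Cn}$ and $e^{\sqrt p}$.

Let $\Pi'$ project onto the span of the range of $\Pi$ and the columns of $\theta_{-u}$. It has rank $o(p)$, and under the reference law it is independent of $\theta u$. For fixed $c\in(0,1)$,
$$
\gamma\big\{\xi:\ \big||\xi|^2-p\big|\le p^{2/3},\ |(I-\Pi')\xi|^2\le cp\big\}\le c^{p/2}e^{o(p)}.
$$
Indeed, the Gaussian density on this set is at most $(2\pi e)^{-p/2}e^{o(p)}$. The set lies in a product of two balls whose volume is at most $(2\pi ec)^{p/2}e^{o(p)}$.

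Take $c=(1+u^\top\Lambda u+\delta/2)^{-1}$. Then $e^{b_u(\Lambda)}c^{p/2}$ is exponentially small. So w.o.p. the bound on $\imath_u$ implies $|(I-\Pi')\beta u|^2>c$.

Put $V=\beta^\top(I-\Pi)\beta$. Then
$$
|(I-\Pi')\beta u|^2=\min\{\xi^\top V\xi:\xi^\top u=1\}.
$$
If this exceeds $c$ for every $u$ in a net $\mathcal U$ of the sphere, then $V$ is invertible and $u^\top V^{-1}u\le1+u^\top\Lambda u+\delta/2$ on $\mathcal U$. For a sufficiently fine net, this first bounds $\|V^{-1}\|_2$ and then gives $V^{-1}\preceq(1+\delta)I+\Lambda$. ∎

The second lemma says that the unexplained part of the index is Gaussian, even if $o(p)$ nats are known about the covariate.

Let $\mu$ be a law on $\mathbb R^{p\times d}$, and let $K\ge1$. Let $\Pi_\mu$ be the spectral projection of
$$
\int bb^\top\mathbf 1\{\|b\|_F^2\le2d\}\,\mu(db)
$$
for the eigenvalues above $K/p$. Its rank is at most $2dp/K$. Define
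$$
\mathcal B=\{b:\|b\|_F^2\le2d,\ b^\top(I-\Pi_\mu)b\succeq V_0\}.
$$
For $b\in\mathcal B$, put
$$
T=b^\top\Pi_\mu x+\{b^\top(I-\Pi_\mu)b-V_0\}^{1/2}G',
$$
and put $T=0$ otherwise. Let $\langle\cdot\rangle$ average over $b\sim\mu$ and $G'$. Write $\bar\varphi(t)=E\varphi(t+V_0^{1/2}G)$.

**Lemma A.2.** *If $x$ has law $\nu$, and $\varphi$ is 1-Lipschitz with $|\varphi|\le1$, then*
$$
E\big|\langle\varphi(b^\top x)\rangle-\langle\bar\varphi(T)\rangle\big|\le2\mu(\mathcal B^c)+\big[2K\{\mathrm{KL}(\nu\|\gamma)+\log2\}/p\big]^{1/2}.
$$

*Proof.* The set $\mathcal B^c$ contributes at most $2\mu(\mathcal B^c)$. Let $f(x)$ be the contribution of $\mathcal B$ to the difference. Under $\gamma$ and given $\Pi_\mu x$, the function $f$ has mean zero. By Cauchy–Schwarz, it is $(K/p)^{1/2}$-Lipschitz in $(I-\Pi_\mu)x$.

Gaussian concentration gives $E_\gamma e^{t|f|}\le2e^{t^2K/(2p)}$. Now apply $tE_\nu|f|\le\mathrm{KL}(\nu\|\gamma)+\log E_\gamma e^{t|f|}$ and optimize over $t>0$. ∎

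### A.3 The Fisher Information of a Transcript

**Proposition A.3.** *Let $\Lambda,\delta,V_0,\mathcal U$ be as in Lemma A.1. Let $\tau$ be the transcript after a deterministic number of bits. Let $\tau'$ be either $\tau$ or, for a protocol with rounds, the transcript at the start of the current round. Suppose that under a tilt $\tilde{\mathbb P}$,*
$$
\tilde{\mathbb P}\big\{\imath_u(\tau')\le b_u(\Lambda)+p^{2/3}\text{ for all }u\in\mathcal U\big\}\to1 .
$$
*Then, for every unit vector $v$,*
$$
\limsup\ p^{-1}\tilde E|\nabla_v\log\mathbb P_\theta(\tau)|^2\le\lambda+\alpha\,v^\top F(I-V_0)\,v .
$$

*Proof.* We keep $L$ and $\epsilon$ fixed until the last line.

**Step 1: Reduction to single groups.** The score of the pilot is $\sigma_0=\sqrt\lambda\,G_0v$. The score of group $j$ is $\sigma_j=p^{-1/2}X^\top w$. The moment bounds in (C2) allow differentiation under the integral, so
$$
\nabla_v\log\mathbb P_\theta(\tau)=\sum_{j\ge0}S_j,\qquad S_j=E(\sigma_j\mid\theta,\tau).
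$$
For $j\ne l$, conditional independence gives $\tilde E\,S_j^\top S_l=\tilde E\,\sigma_j^\top\sigma_l$.

Under $\mathbb P_\theta$, the scores are independent and $E(w_i\mid x_i)=0$. By Rosenthal's inequality, each one-dimensional projection of $\sigma_j$ is bounded in every $L^r$. Hence $\sigma_j^\top\sigma_l=O(\sqrt p)$ in every $L^r(\mathbb P)$. There are $O(\log^2p)$ cross terms, so their total under the tilt is $o(p)$. Also $\tilde E|S_0|^2=\lambda p+o(p)$. It remains to prove
$$
\sum_{j\ge1}\tilde E|S_j|^2\le N\,v^\top F(I-V_0)v+o(N). \tag{A.5}
$$

Fix a group. Let $U$ consist of $\tau'$ and the later bits of $\tau$ sent by this group. It is a function of $(\tau',D)$, and it is itself the transcript of a protocol. Given $(\theta,U)$, the data $D$ are independent of $\tau$. Thus the tilt induces a density on $(\theta,U,D)$ that depends only on $(\theta,U)$, and
$$
S_j=p^{-1/2}\tilde E(X^\top w\mid\theta,U).
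$$

Put $\mathcal G=\sigma(U,D^+)$ and $\bar w=\tilde E(w^\circ\mid\mathcal G)$. We split
$$
w=\bar w+(w^\circ-\bar w)+(w-w^\circ).
$$
Each observation is blank with conditional probability at most $\epsilon$. Together with (A.1), this gives
$$
\tilde E|w-w^\circ|^2\le Cn(L^{-1}+\epsilon L^2), \tag{A.6}
$$
where $C$ does not depend on $L$ or $\epsilon$.

**Step 2: Two information bounds.** Given $(\theta,y,U)$, the density of $X$ with respect to $\gamma$ is at most $e^{\sum_i\omega(y_i)}/\mathbb P_\theta(A\mid y)$. Given $(\theta,y,W)$, each bit string has probability at most the corresponding $\mathbb P_\theta(A\mid y)$. Therefore $E\{1/\mathbb P_\theta(A\mid y)\}\le2^B$, and
$$
\tilde E\,\mathrm{KL}\{\mathrm{Law}(X\mid\theta,y,U)\,\|\,\gamma\}\le Cn+B+O(\log p)=o(np). \tag{A.7}
$$
Next, use $\mathbb P_0(\cdot\mid A)$ as a reference law for $D^+$ given $U$. By (A.3) and (A.4), the conditional mutual information under the tilt satisfies
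$$
\tilde I(D^+;\theta\mid U)\le\tilde E\log\frac{d\mathbb P_\theta}{d\mathbb P_0}(D^+)+\tilde E\log\frac{\mathbb P_0(A)}{\mathbb P_\theta(A)}=O(n). \tag{A.8}
$$

**Step 3: A group cannot transmit the part of its score that it cannot predict.** We claim that, for a suitable number of pins,
$$
\tilde E\big|\tilde E\{X^\top(w^\circ-\bar w)\mid\theta,U\}\big|^2=o(np). \tag{A.9}
$$

Let $\Sigma=\operatorname{Cov}(w^\circ\mid\mathcal G)$. The sign of a further pin at $i$ has variance at most one. Its covariance with $w^\circ$ is the $i$th column of $\Sigma/(2L)$. By linear regression on that sign, one more pin lowers $\tilde E\operatorname{tr}\Sigma$ by at least $\tilde E\|\Sigma\|_F^2/(4L^2n)$. Since $0\le\operatorname{tr}\Sigma\le L^2n$, some number of pins not exceeding $\epsilon n$ gives
$$
\tilde E\|\Sigma\|_F^2\le4L^4n/\epsilon .
$$
We use this number from now on.

Let $\theta^1=\theta,\theta^2,\dots,\theta^n$ be conditionally independent draws from the tilted posterior given $\mathcal G$. Put
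$$
e_s=w^\circ(\theta^s)-\bar w+G_s\in\mathbb R^n,\qquad \bar X=\tilde E\{X\mid U,(\theta^s,e_s)_{s\le n}\}.
$$
The Gaussian channel bound gives $\tilde I(D^+;e_1\mid\theta^1,U)\le L^2n/2$. By (A.8) and conditional independence, the $n$ pairs $(\theta^s,e_s)$ therefore carry $O(n^2)$ nats about $D^+$ given $U$.

The squared norm of the mean of any law is at most twice its divergence from $\gamma$. Using (A.7), convexity of the divergence and $n=o(p)$, we obtain
$$
\tilde E\|\bar X\|_F^2\le o(np)+O(n^2)=o(np).
$$
By Jensen's inequality and (A.1), $(\|\bar X\|_2-2\sqrt p)_+$ has negligible moments. Since $\|\bar X\bar X^\top\|_F\le\|\bar X\|_2\|\bar X\|_F$, it follows that $\tilde E\|\bar X\bar X^\top\|_F^2=o(np^2)$.

The matrix $\hat\Sigma=n^{-1}\sum_se_se_s^\top$ satisfies
$$
\tilde E\|\hat\Sigma\|_F^2\le\tilde E\|\Sigma+I\|_F^2+n^{-1}\tilde E|e_1|^4=O(n).
$$
The conditional mean in (A.9) equals $\tilde E(\bar X^\top e_1\mid\theta^1,U)$. By Jensen's inequality, exchangeability and Cauchy–Schwarz, its second moment is at most
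$$
\tilde E|\bar X^\top e_1|^2=\tilde E\operatorname{tr}(\hat\Sigma\bar X\bar X^\top)\le\{O(n)\cdot o(np^2)\}^{1/2}=o(np).
$$
This proves (A.9).

**Step 4: Leave-one-out posteriors.** By (A.2), the tilted posterior given $\mathcal G$ is proportional to a function of $(\theta,U)$ times the likelihood of $D^+$. Let $\mu_i$ be the law of $\beta$ obtained by deleting all factors that belong to observation $i$, including its marks. Let $\langle\cdot\rangle_i$ be the average of Lemma A.2 with $\mu=\mu_i$ and $x=x_i$. Inside these brackets, we abbreviate $\varphi(b^\top x_i)$ to $\varphi$.

Let $\mathcal G_i$ be $\mathcal G$ without the blank indicator of $i$ and the signs of the pins at $i$. Then
$$
\tilde E\{\varphi(z_i)\mid\mathcal G_i\}=\langle\varphi\,\ell_i\rangle_i/\langle\ell_i\rangle_i . \tag{A.10}
$$
In particular,
$$
\hat w_i:=\tilde E(w_i\mid\mathcal G_i)=\langle\partial_v\ell_i\rangle_i/\langle\ell_i\rangle_i .
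$$
Suppose that $i$ is regular, not blank and not pinned. Passing from $\mathcal G_i$ to $\mathcal G$ then reweights the posterior by a factor in $[1-\epsilon,1]$, so $|\bar w_i-\hat w_i|\le4L\epsilon$. At most $\epsilon n$ indices are pinned. Hence
$$
|\bar w|^2\le\sum_{i\text{ regular}}\hat w_i^2+9L^2\epsilon n. \tag{A.11}
$$

We next show that $\mu_i$ usually carries only $o(p)$ nats about $x_i$. Condition on $(\theta,y,U)$. For $S\subset\{1,\dots,n\}$, let $\Delta(S)$ be the divergence of the law of $(x_l)_{l\in S}$ from $\gamma$. The increments $\Delta(S\cup\{i\})-\Delta(S)$, for $i\notin S$, are nonnegative and increase with $S$.

Let $S_t$ omit each regular index $l$ with $\upsilon_l\le t$. Averaging over the $\upsilon_l$,
$$
-\frac d{dt}E\Delta(S_t)=\sum_{i\text{ regular}}E\{\Delta(S_t\cup\{i\})-\Delta(S_t\setminus\{i\})\}.
$$
The right side decreases in $t$. At $t=\epsilon e^{-2L}$, it is therefore at most $\Delta(\{1,\dots,n\})/t$.

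For this $t$, every omitted observation is blank, so its covariate does not enter $\mu_i$. Let $\mathcal H_i$ be generated by $(\theta,y,U)$, the auxiliary randomness other than $\upsilon_i$, and $(x_l)_{l\in S_t\setminus\{i\}}$. Then $\mu_i$ and $\ell_i$ are $\mathcal H_i$-measurable. The auxiliary randomness is independent of $(\theta,D,U)$ under the tilt, so (A.7) gives
$$
\frac1n\tilde E\sum_{i\text{ regular}}\mathrm{KL}\{\mathrm{Law}(x_i\mid\mathcal H_i)\,\|\,\gamma\}=o(p).
$$

Choose $K\to\infty$ slowly enough that $K=o(p)$ and that $K$ times this quantity is still $o(p)$. The projection $\Pi_{\mu_i}$ has rank $o(p)$ and is a function of $(\tau',D^+)$. Let $\mathcal B_i$ be the set $\mathcal B$ for $\mu_i$. For regular $i$,
$$
\mu_i(\mathcal B_i^c)\le e^{2L}\,\tilde{\mathbb P}(\beta\notin\mathcal B_i\mid\mathcal G_i).
$$
The mean of the right side tends to zero, by Lemma A.1, (A.1) and the hypothesis.

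Apply Lemma A.2 conditionally on $\mathcal H_i$, and sum over all groups. For any uniformly bounded and uniformly Lipschitz functions $\varphi_i$ determined by $y_i$,
$$
\frac1N\tilde E\sum_{i\text{ regular}}\big|\langle\varphi_i\rangle_i-\langle\bar\varphi_i(T)\rangle_i\big|\to0. \tag{A.12}
$$
By (C2), this applies to $\ell_i$ and $\partial_v\ell_i$. Since $\ell_i\ge e^{-L}$, Cauchy–Schwarz then gives
$$
\frac1N\tilde E\sum_{i\text{ regular}}\hat w_i^2\le\frac1N\tilde E\sum_{i\text{ regular}}\frac1{\langle\ell_i\rangle_i}\Big\langle\frac{(\partial_v\bar\ell_i)^2}{\bar\ell_i}(T)\Big\rangle_i+o(1). \tag{A.13}
$$

**Step 5: The law of $T$.** The protocol may make $T$ depend on the data in a complicated way. However, it cannot change the empirical law of the pairs $(z_i,y_i)$, and this determines the law that we need.

For each type $a$, define a finite measure $\nu_a$ on $\mathbb R^d\times\{\omega\le L\}$ by
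$$
\int\psi\,d\nu_a=\frac1N\tilde E\sum_{i\text{ regular, of type }a}\frac{\langle\psi(T,y_i)\rangle_i}{\langle\ell_i\rangle_i}.
$$
Apply (A.12) to the real and imaginary parts of $e^{\mathrm i\xi^\top z}$, and then use (A.10). This gives
$$
e^{-\xi^\top V_0\xi/2}\int e^{\mathrm i\xi^\top t+\mathrm isy}\,d\nu_a
=\frac1N\tilde E\sum_{i\text{ regular, of type }a}\frac{e^{\mathrm i\xi^\top z_i+\mathrm isy_i}}{\ell_i(z_i)}+o(1).
$$
Under $\mathbb P_\theta$, the summands on the right are bounded and independent. By Hoeffding's inequality and (A.1), their normalized sum is w.o.p. within $o(1)$ of
$$
\pi_ae^{-|\xi|^2/2}\int_{\omega\le L}e^{\mathrm isy}k_a(y\mid0)\,dy .
$$
Lévy's continuity theorem shows that $\nu_a$ converges weakly to
$$
\pi_a\,N(0,I-V_0)\otimes\mathbf 1\{\omega\le L\}k_a(y\mid0)\,dy.
$$
The function $(\partial_v\bar\ell)^2/\bar\ell$ is bounded and continuous in $(t,y)$ on this closed set. So, with $T\sim N(0,I-V_0)$, the right side of (A.13) tends to
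$$
\sum_a\pi_a\int_{\omega\le L}E\frac{\{\partial_v\bar k_a(y\mid T)\}^2}{\bar k_a(y\mid T)}\,dy\le v^\top F(I-V_0)v .
$$

Finally, combine this with (A.6), (A.9), (A.11) and $\|X\|_2^2\le\{1+o(1)\}p$. Minkowski's inequality gives
$$
\limsup\Big(\frac1N\sum_{j\ge1}\tilde E|S_j|^2\Big)^{1/2}\le\{v^\top F(I-V_0)v+9L^2\epsilon\}^{1/2}+C(L^{-1}+\epsilon L^2)^{1/2}.
$$
Letting $\epsilon\to0$ and then $L\to\infty$ proves (A.5). ∎

### A.4 Proof of Theorem 3.2

Let $\tau_t$ be the transcript after $t$ bits. Call a transcript *$\Lambda$-bounded* if, for each unit $u$, it satisfies $\imath_u\le b_u(\Lambda)$ w.o.p.

**Information grows in small steps.** A direct Gaussian calculation gives $\imath_u(\tau_0)=b_u(\lambda I)+O(p^{2/3})$ w.o.p. If the next bit is $\zeta$, then
$$
\imath_u(\tau_{t+1})-\imath_u(\tau_t)\le-\log\mathbb P(\zeta\mid\theta_{-u},\tau_t).
$$
The right side exceeds $\sqrt p$ with probability at most $2e^{-\sqrt p}$. So w.o.p. no increment exceeds $\sqrt p$.

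**Unlimited rounds.** Fix $\lambda'>\lambda$, and put $\Lambda=\lambda'I+\alpha F\{Q_\infty(\lambda')\}$. Then $\mathcal Q(\Lambda)=Q_\infty(\lambda')$. By continuity, we may choose $\delta>0$ such that
$$
\lambda I+\alpha F\{\mathcal Q(\Lambda+\delta I)\}\prec\Lambda. \tag{A.14}
$$
Let $\mathcal U$ be any finite set of unit vectors that contains the set from Lemma A.1. We claim that w.o.p. $\imath_u(\tau_t)\le b_u(\Lambda)$ for all $t\le B$ and all $u\in\mathcal U$.

Suppose instead that a violation has probability at least $p^{-C}$ along a subsequence. Consider the first violation. There are at most $p^2$ possible times. So there are a deterministic time $t$ and, along a further subsequence, a fixed $v\in\mathcal U$ such that
$$
\Psi=|\imath_v(\tau_t)-b_v(\Lambda)|+\sum_{u\in\mathcal U}\{\imath_u(\tau_t)-b_u(\Lambda)\}_+
$$
is at most $(|\mathcal U|+1)\sqrt p$ with probability at least $p^{-O(1)}$.

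Let $\tilde{\mathbb P}$ have density proportional to $\chi=e^{-\Psi/\sqrt p}$. Since $\chi\le1$ and $E\chi\ge p^{-O(1)}$, this is a tilt. Nonnegativity of $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)$ gives
$$
\tilde E\Psi\le-\sqrt p\,\log E\chi=O(\sqrt p\log p).
$$
Proposition A.3 therefore applies with $\tau'=\tau=\tau_t$. Together with (A.14), it gives
$$
\limsup\ p^{-1}\tilde E|\nabla_v\log\mathbb P_\theta(\tau_t)|^2<v^\top\Lambda v. \tag{A.15}
$$

We now prove the reverse inequality. Let $f$ be the tilted density of $\theta v$ given $(\theta_{-v},\tau_t)$, with respect to $\gamma$. Since $e^{\imath_v}$ is also a probability density in $\theta v$,
$$
\tilde E\log f\ge\tilde E\,\imath_v(\tau_t)\ge b_v(\Lambda)-o(p).
$$
Moreover,
$$
\nabla_v\log f=\nabla_v\log\mathbb P_\theta(\tau_t)+\nabla_v\log\chi .
$$
The gradient of each $\imath_u$ is a difference of two conditional expectations of the full-data score, one of them projected. It is therefore $O(\sqrt p)$ in every $L^r(\mathbb P)$. This gives $\tilde E|\nabla_v\log\chi|^2\le p^{o(1)}$.

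Consider a law on $\mathbb R^p$ with second moment $M$ and Fisher information $\mathcal I$ relative to $\gamma$. Its ordinary Fisher information is $\mathcal I+2p-M$. Stam's inequality then reads
$$
\mathrm{KL}(\cdot\,\|\,\gamma)\le\frac{M-p}2+\frac p2\log\frac{\mathcal I+2p-M}p .
$$
Apply this to $f$ and average, using concavity and $\tilde E|\theta v|^2=p+o(p)$. We obtain
$$
\liminf\ p^{-1}\tilde E|\nabla_v\log\mathbb P_\theta(\tau_t)|^2\ge v^\top\Lambda v, \tag{A.16}
$$
which contradicts (A.15). Since $\mathcal U$ may contain any given unit vector, the final transcript is $\Lambda$-bounded.

**A fixed number of rounds.** We show by induction that the transcript after $r$ rounds is $\Lambda$-bounded for every $\Lambda\succ\Lambda_r$. The case $r=0$ was noted above.

Let $\Lambda\succ\Lambda_{r+1}$, and suppose that the claim fails for a unit vector $v$. Since $\Lambda_{r+1}\succeq\Lambda_r$, the level $b_v(\Lambda)$ is crossed during round $r+1$ with probability at least $p^{-O(1)}$, along a subsequence. Choose $t$ in that round as before, and tilt with $\Psi=|\imath_v(\tau_t)-b_v(\Lambda)|$. The proof of (A.16) is unchanged.

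The induction hypothesis holds w.o.p., so it survives the tilt. Apply Proposition A.3 with $\Lambda_r+\delta I$ in place of $\Lambda$, and with $\tau'$ the transcript after $r$ rounds. Together with (A.16), it gives
$$
v^\top\Lambda v\le\lambda+\alpha\,v^\top F\{\mathcal Q(\Lambda_r+2\delta I)\}v .
$$
As $\delta\to0$, this contradicts $\Lambda\succ\Lambda_{r+1}$.

**From information to risk.** In both cases, the final transcript is $\Lambda$-bounded for matrices $\Lambda$ with $\mathcal Q(\Lambda)$ arbitrarily close to $Q$. Lemma A.1 with $\Pi=\widehat{\mathbf P}$, together with (A.1), gives (3.1). The bound on Est follows because, w.o.p.,
$$
\|\widehat{\mathbf P}-\mathbf P(\beta\Gamma)\|_F^2=2\operatorname{tr}\{\Gamma^\top\beta^\top(I-\widehat{\mathbf P})\beta\Gamma\}+o(1).
$$

For prediction, let $\mu$ be the posterior of $\beta$ given the transcript and the data of the predicting node's group. Use Lemma A.2 with a fresh $x$ and $K=\sqrt p$. Lemma A.1 gives $E\mu(\mathcal B^c)\to0$. As in Step 5, characteristic functions show that $T$ converges in law to $N(0,I-V_0)$. The posterior mean is the best predictor, so Jensen's inequality gives
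$$
\mathrm{Pred}\ge Eg(\beta^\top x)^2-E\langle g(b^\top x)\rangle^2\ge Eg(\beta^\top x)^2-E\langle\bar g(T)^2\rangle-o(1).
$$
The right side tends to $\mathcal R(I-V_0)$. Letting $I-V_0\to Q$ proves (3.2). ∎

### A.5 Proof of Theorem 3.1

We use the following form of state evolution (Javanmard and Montanari, 2013; see Tan and Venkataramanan, 2023, for the multi-index formulation).

Consider the unrounded iteration of Section 2.4, with $h_r(t,y,a)$ replaced by a Lipschitz function $h_r(t,z,\upsilon,a)$ of $t$, the true index $z$ and an independent uniform variable $\upsilon$. Let $(Z,T)$ be centered Gaussian, with covariance equal to the limiting second moments of the rows of $(\theta,\hat\theta^r)$. Take $J_r=\alpha E\,\partial_th_r$ under this law. Then the empirical law of the rows of $(\theta,W,\Xi^{r+1})$ converges in probability, with its second moments, to the law of
$$
\big(G,\ \sqrt\lambda\,G+G',\ M_rG+\Sigma_r^{1/2}G''\big),\qquad M_r=\alpha E\,\partial_zh_r,\quad \Sigma_r=\alpha E\,h_rh_r^\top .
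$$

To apply this, write $Y=y_a(Z,\upsilon)$ using the quantile transform, extended periodically in $\upsilon$. Smooth $h_r\{t,y_a(z,\upsilon),a\}$ by Gaussian convolution in $(z,\upsilon)$. The result is Lipschitz. As the bandwidth tends to zero, the supremum over $t$ of the smoothing error tends to zero in mean square.

Since $p^{-1/2}$ times the pooled design has bounded spectral norm, induction shows that the corresponding iterates become arbitrarily close in the norm $p^{-1/2}\|\cdot\|_F$. Integrating over $\upsilon$ before differentiating in $z$ identifies the limit of $M_r$. State evolution therefore holds for the actual iteration, with
$$
M_r=\alpha E\{h_r(T,Y,a)\nabla_z\log k_a(Y\mid Z)^\top\},\qquad \Sigma_r=\alpha E\,h_rh_r^\top .
$$

For the ideal choice $h_r=h_{Q_r}$, both matrices equal $\alpha F(Q_r)$, which gives (2.1). For a fixed smooth $h_r$ of compact support, both depend continuously on the covariance of $(Z,T)$. At the ideal covariance, both depend continuously on $h_r\in L^2$.

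Choose $h_{R-1},\dots,h_0$ in this order, each sufficiently close to its ideal value. The limits of $p^{-1}\theta^\top\hat\theta^R$ and $p^{-1}(\hat\theta^R)^\top\hat\theta^R$ can then be made arbitrarily close to $Q_R$. This gives the prediction bound. The estimation bound follows from
$$
\|(I-\widehat{\mathbf P})\theta\Gamma\|_F\le\|(\theta-\hat\theta^R)\Gamma\|_F .
$$

It remains to account for rounding. With probability tending to one, every message has Frobenius norm $O(\sqrt{n_j})$. It then rounds to one of $e^{O(p)}$ grid points. A node whose message is out of range sends zero. The rounding errors are independent and centered, so their sum has mean squared norm at most $d\eta^2N$. By the same Lipschitz induction, their effect on the bounded losses vanishes as $\eta\to0$. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 3.1.* Combine Theorems 3.1 and 3.2, letting $R\to\infty$ after $p\to\infty$ for unlimited rounds. The function $\operatorname{tr}Q_\infty(\lambda)$ is monotone, so it has at most countably many jumps. If $Q_*=0$, then $Q_\infty=0$ as well.

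Now let $\lambda=0$ and $F(0)\succ0$. For $\alpha'>\alpha$ and small $\lambda'$, we have $\lambda'I+\alpha F\preceq\alpha'F$. So $Q_*$ at $\alpha$ is at most $Q_\infty$ at $\alpha'$. Since $Q_\infty$ is monotone in $\alpha$, equality holds outside its countably many jumps. ∎

*Proof of Corollary 3.2.* Let $k(y)=Ek(y\mid Z)$. Expand $k(y\mid z)/k(y)=\sum_lc_l(y)\mathsf H_l(z)$ in orthonormal Hermite polynomials, so that $c_l(y)=E\{\mathsf H_l(Z)\mid Y=y\}$. For $Q=q$,
$$
\frac{(\partial_t\bar k)(y\mid\sqrt q\,G)}{k(y)}=\sum_{l\ge1}\sqrt l\,c_l(y)\,q^{(l-1)/2}\,\mathsf H_{l-1}(G).
$$
The ratio $\bar k/k$ is bounded above and below, and it tends to one as $q\to0$. Hence $F(q)\asymp\sum_ll\,q^{l-1}Ec_l(Y)^2$. Since $c_1=0$, we also have $F(q)=\kappa q+o(q)$.

Thus $\alpha\kappa<1$ implies $Q_*=0$. If no constant $c$ worked in part 1, a diagonal sequence would have $\max_jn_j=o(p)$ and $B=o(p^2)$, and it would contradict (3.1).

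For part 2, let $g$ be the success probability. The nodes send their responses, together with their covariates rounded independently and without bias to $\eta\mathbb Z^p$. With probability tending to one, this takes $O(p)$ bits per observation. The server minimizes $N^{-1}\sum_i\{y_i-g(b^\top\tilde x_i)\}^2$ over an $\eta$-net of the unit sphere, where $\tilde x_i$ is the rounded covariate.

By Hoeffding's inequality and a union bound, the criterion is uniformly within $C\{\log(3/\eta)/\alpha\}^{1/2}$ of its mean, with probability tending to one. Up to an additive constant and an error $O(\eta)$, that mean is $E\{g(b^\top x)-g(\beta^\top x)\}^2$. By the Hermite expansion, this is at least
$$
2\operatorname{Var}\{g(Z)\}(1-|b^\top\beta|)-o(1).
$$
It is $O(\eta^2)+o(1)$ at the net point nearest to $\beta$. Taking $\eta$ small and then $\alpha$ large proves the claim. ∎

*Proof of Corollary 3.3.* Split the stream into $m$ consecutive blocks of nearly equal size, with $m\to\infty$ so slowly that $mKS=o(p^2)$. Treat each block as a node that writes the memory state when it finishes. This is a protocol to which Theorem 3.2 applies. ∎

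## References

Ashikhmin, A., G. Kramer, and S. ten Brink (2004). Extrinsic information transfer functions: model and erasure channel properties. *IEEE Transactions on Information Theory 50*.

Barbier, J., F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences 116*.

Barnes, L. P., Y. Han, and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research 21*.

Braverman, M., A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Celentano, M., A. Montanari, and Y. Wu (2020). The estimation error of general first order methods. *COLT*.

Damian, A., L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

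Diaconis, P. and D. Freedman (1984). Asymptotics of graphical projection pursuit. *Annals of Statistics 12*.

Dudeja, R. and D. Hsu (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics 52*.

Efroimovich, S. Y. (1979). Information contained in a sequence of observations. *Problems of Information Transmission 15*.

Javanmard, A. and A. Montanari (2013). State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Information and Inference 2*.

Li, E., Z. Hu, T. Wei, Y. Sun, and L. Zhu (2026). Distributed prediction under heterogeneity with unidentifiable parameter. arXiv:2607.00376.

Mondelli, M. and A. Montanari (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics 19*.

Mondelli, M. and R. Venkataramanan (2021). Approximate message passing with spectral initialization for generalized linear models. *AISTATS*.

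Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications 19*.

Montanari, A. and A. S. Wein (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Rangan, S. (2011). Generalized approximate message passing for estimation with random linear mixing. *ISIT*.

Raz, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*.

Simchowitz, M., A. El Alaoui, and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control 2*.

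Steinhardt, J., G. Valiant, and S. Wager (2016). Memory, communication, and statistical queries. *COLT*.

Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Mathematics Doklady 19*.

Tan, N. and R. Venkataramanan (2023). Mixed regression via approximate message passing. *Journal of Machine Learning Research 24*.

Troiani, E., Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, and F. Krzakala (2025). Fundamental computational limits of weak learnability in high-dimensional multi-index models. *AISTATS*.

Zhang, Y., J. C. Duchi, M. I. Jordan, and M. J. Wainwright (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*.
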